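# A ONE-STEP PROOF OF THE ERROR ESTIMATE FOR THE DETERMINISTIC MODEL OF AN ADAPTATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Derevitskii and Fradkov on the mean square of the maximal distance between an adaptation algorithm and its averaged differential equation. The current error is compared with the largest error vector encountered so far, which reduces the theorem to a single recursion $V_k\le(1+\beta\gamma_k)V_{k-1}$. No martingale maximal inequality, preliminary moment bound, or auxiliary difference equation is required. The constant is explicit and independent of the dimension. The estimate on an infinite time interval is also derived.

## 1. Introduction

The subject of this paper is the algorithm

$$c_k=c_{k-1}-\gamma_k f(x_k,c_{k-1})\qquad(k=1,2,\ldots),\tag{1}$$

in which the initial state $c_0\in R^m$ and the steps $\gamma_k\ge0$ are given, and the inputs $x_k$ are random. Any randomness of $f$ is included in $x_k$.

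The main result of Derevitskii and Fradkov [1, Theorem 1] is that, on a finite time interval, the maximal deviation of (1) from its averaged differential equation has mean square of the order of the largest step. Later developments are surveyed in [2].

At a fixed step, the mean square error can be estimated by expanding a square. The difficulty is that the maximum stands under the expectation sign. The customary remedy is to sum the recursion, separate a martingale from the sum, apply a maximal inequality to it, and return to the error through Gronwall's lemma.

We show that expanding the square is already enough, provided it is done about two points: the origin and the largest previous error vector.

## 2. The Deterministic Model

As in [1], $M$ denotes expectation and $\|\cdot\|$ the Euclidean norm. Put

$$A(c)=M_xf(x,c),\quad h(x,c)=f(x,c)-A(c),\quad b(c)=M_x\|h(x,c)\|^2,\quad t_k=\sum_{i=1}^k\gamma_i,$$

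where $M_x$ is the average over an input. The deterministic model of (1) is

$$dc/dt=-A(c),\qquad c(0)=c_0.\tag{2}$$

**Theorem 1** [1]. Suppose that the inputs $x_k$ are independent and that, for all $c,c'\in R^m$,

$$\|A(c)-A(c')\|\le L_1\|c-c'\|,\tag{3}$$

$$b(c)\le L_2(1+\|c\|^2).\tag{4}$$

If $\gamma>0$, $N\ge1$, and $0\le\gamma_k\le\gamma$ for $k=1,\ldots,N$, then

$$M\max_{1\le k\le N}\|c_k-c(t_k)\|^2\le K_1\gamma,\tag{5}$$

where $K_1$ is determined by $L_1$, $L_2$, $\|c_0\|$, $\|A(c_0)\|$, and $t_N$.

Appendix 1 contains the proof.\*

> \* The one-step mean-square expansion is standard in the analysis of Euler-type schemes; see [3, Lemma 3.5], where the maximum remains outside the expectation. Functions of a scalar process and its running maximum are a classical means of proving martingale inequalities [4, 5]. The closest precedent for our treatment of the maximum is the pathwise proof of Doob's $L^2$ inequality by completing squares [6]. The contribution here is to use the record *vector* as the center of the expansion and to apply it directly to the error, drift included. We have not found this argument in the literature.

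**Corollary 1.** For every $\varepsilon>0$, Chebyshev's inequality turns (5) into

$$P\Big\{\max_{1\le k\le N}\|c_k-c(t_k)\|\ge\varepsilon\Big\}\le K_1\gamma/\varepsilon^2.\tag{6}$$

**Remark 1.** The list of parameters of $K_1$ in [1] includes $m$, which is unnecessary. It omits $\|A(c_0)\|$, which does occur in formula (A.1) of that paper and cannot be dropped. Indeed, take $m=1$, $f(x,c)=c-a$, $c_0=0$, and $N=\gamma_1=\gamma=1$. Conditions (3) and (4) hold with $L_1=L_2=1$ for every $a$, while the left side of (5) equals $a^2e^{-2}$. If $L_1$ is understood to bound $\|A(0)\|$ as well, then $\|A(c_0)\|\le L_1(1+\|c_0\|)$, and the list in [1] suffices.

For a stable model, the same calculation also leads to the second theorem of [1].

**Theorem 2** [1]. In addition to the hypotheses of Theorem 1, suppose that there are a point $c_*$, a symmetric positive definite matrix $H$, and a number $\delta>0$ such that

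$$A(c)^TH(c-c_*)\ge\delta\|c-c_*\|^2\qquad(c\in R^m).\tag{7}$$

Then there are $\gamma_0,K_2,\alpha>0$ for which $0\le\gamma_k\le\gamma<\gamma_0$ $(k=1,2,\ldots)$ implies

$$M\|c_k-c(t_k)\|^2\le K_2\gamma^\alpha\qquad(k=1,2,\ldots).\tag{8}$$

Appendix 2 contains the proof.†

> † The quadratic Lyapunov function and the division into short and long times are taken from [1, Appendix 2]. The short-time bound, which needs a further lemma there, is here read off from Appendix 1.

**Remark 2.** The constants obtained for (8) depend only on $L_1$, $L_2$, $H$, $\delta$, $\|c_0-c_*\|$, and $\|c_*\|$. After halving $\alpha$ and decreasing $\gamma_0$, one may take $K_2=1$. In particular, $K_2$ can be made independent of $\|c_*\|$, as it is in the statement in [1].

## 3. Application to the Case of Zero Drift and Comparison with Other Proofs

The mechanism is easiest to see when $A\equiv0$. Let $z_k=c_k-c_0$, let $p_k$ be the earliest vector of largest norm among $z_0,\ldots,z_k$, and put $\sigma_k^2=M\|z_k-z_{k-1}\|^2$. Either $p_k=z_k$ or $p_k=p_{k-1}$, and the new increment is orthogonal to the past. Hence

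$$M\|z_k-p_k\|^2\le M\|z_k-p_{k-1}\|^2=M\|z_{k-1}-p_{k-1}\|^2+\sigma_k^2.$$

With $S=\sum_{k=1}^N\sigma_k^2$, this gives $M\|z_N-p_N\|^2\le S=M\|z_N\|^2$, and therefore

$$S\le M\max_{k\le N}\|z_k\|^2=M\|p_N\|^2\le4S.\tag{9}$$

The upper bound is Doob's $L^2$ inequality with its usual constant. The lower bound shows that the order in (5) is exact, since $S=t_N\gamma$ when $\gamma_k\equiv\gamma$ and $f(x,c)=x=\pm1$ with equal probabilities.

The inequality $\|z_k-p_k\|\le\|z_k-p_{k-1}\|$ holds for any sequence of vectors. Thus, when a drift is present, there is no need to isolate a martingale and apply (9) to it. The drift only adds a term to the one-step estimate.

For comparison, the proof in [1] has four ingredients:

1. a maximal inequality;
2. a moment bound for $c_k$;
3. a global error estimate for an auxiliary Euler sequence;
4. Gronwall's lemma for sums.

The second and fourth are separate inductions, and the first and third are quoted results. Routine rearrangement can remove the second and third. What remains is the shortest previous route known to us, a maximal inequality followed by Gronwall's lemma. Versions of it appear in [7, Sec. 4.1] for Markov chains and in [8, Chap. 9] for constant steps. The elementary argument of [9] avoids martingale inequalities, but it assumes a bounded state space and leaves the maximum outside the expectation.

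The proof below replaces all four ingredients by one induction. It retains the maximum at the cost of one extra term in the usual fixed-step calculation. Its only probabilistic tool is the orthogonality of the new noise to the past.

## APPENDIX 1

**Proof of Theorem 1.** Let $r\ge1$ bound both $\|c(t)\|$ and $\|dc/dt\|$ on $[0,t_N]$. By (3), the speed $w(t)=\|A(c(t))\|$ is locally Lipschitz and satisfies $w'\le L_1w$ almost everywhere. So $w(t)\le w(0)e^{L_1t}$, and one admissible choice is

$$r=1+\|c_0\|+(1+t_N)\|A(c_0)\|e^{L_1t_N}.\tag{A.1}$$

Write $z_k=c_k-c(t_k)$, and let $p_k$ be the earliest vector of largest norm among $z_0,\ldots,z_k$. Since $p_k$ equals either $z_k$ or $p_{k-1}$,

$$\|z_k-p_k\|\le\|z_k-p_{k-1}\|.\tag{A.2}$$

By (1), (3), and (4), each $c_k$ is square integrable, so we may define

$$V_k=r^2\gamma+M\|z_k\|^2+M\|z_k-p_k\|^2,\qquad V_0=r^2\gamma.$$

Equations (1) and (2) give $z_k=z_{k-1}-\gamma_ka_k-\gamma_kh_k$, where

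$$a_k=\int_0^1\big[A(c_{k-1})-A(c(t_{k-1}+s\gamma_k))\big]\,ds,\qquad h_k=h(x_k,c_{k-1}).$$

We twice use the inequality $(u+\theta v)^2\le(1+\theta)(u^2+\theta v^2)$, valid for $\theta\ge0$. First, (3) and (4) yield

$$
\begin{aligned}
M\|a_k\|^2&\le L_1^2M(\|z_{k-1}\|+\gamma r)^2\le L_1^2(1+\gamma)V_{k-1},\\
\gamma M\|h_k\|^2&\le\gamma L_2\big(1+2r^2+2M\|z_{k-1}\|^2\big)\le3L_2(1+\gamma)V_{k-1}.
\end{aligned}
$$

Now let $p$ be any square integrable vector determined by $x_1,\ldots,x_{k-1}$. These inputs also determine $z_{k-1}$ and $a_k$, whereas $h_k$ has conditional mean zero given them. Therefore, with $C=(L_1^2+3L_2)(1+\gamma)^2$,

$$
\begin{aligned}
M\|z_k-p\|^2&=M\|z_{k-1}-p-\gamma_ka_k\|^2+\gamma_k^2M\|h_k\|^2\\
&\le(1+\gamma_k)\big(M\|z_{k-1}-p\|^2+\gamma_kM\|a_k\|^2\big)+\gamma_k^2M\|h_k\|^2\\
&\le(1+\gamma_k)M\|z_{k-1}-p\|^2+C\gamma_kV_{k-1}.
\end{aligned}\tag{A.3}
$$

Add (A.3) for $p=0$ and for $p=p_{k-1}$, and use (A.2). The result is

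$$V_k\le(1+\beta\gamma_k)V_{k-1}\le e^{\beta\gamma_k}V_{k-1},\qquad\beta=1+2C.$$

Since $\|p_N\|^2\le2\|z_N\|^2+2\|z_N-p_N\|^2$, we conclude that

$$M\max_{k\le N}\|z_k\|^2=M\|p_N\|^2\le2V_N\le2r^2e^{\beta t_N}\gamma.\tag{A.4}$$

No step exceeds $t_N$, so $\gamma$ may be replaced throughout by $\min(\gamma,t_N)$. Thus (5) holds for every $\gamma>0$, with $r$ from (A.1) and

$$K_1=2r^2\exp\big\{t_N\big[1+2(L_1^2+3L_2)(1+t_N)^2\big]\big\}.\qquad\blacksquare$$

## APPENDIX 2

**Proof of Theorem 2.** Move the origin to $c_*$. Condition (4) persists with the constant $2L_2(1+\|c_*\|^2)$, which we again call $L_2$. Divide $H$ and $\delta$ by the largest eigenvalue of $H$. Then $W(c)=c^THc$ satisfies $\lambda\|c\|^2\le W(c)\le\|c\|^2$ for some $\lambda>0$.

Put $c=su$ in (7), divide by $s$, and let $s\downarrow0$. This gives $A(0)^THu\ge0$ for every $u$. Hence $A(0)=0$ and $\|A(c)\|\le L_1\|c\|$.

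Set $\gamma_0=\min\{1,\,1/\delta,\,\delta/(L_1^2+L_2)\}$ and let $0<\gamma<\gamma_0$, the case $\gamma=0$ being trivial. Along (2), condition (7) gives $dW/dt\le-2\delta W$, so

$$W(c(t))\le\|c_0\|^2e^{-\delta t}.\tag{A.5}$$

Along (1), expansion of the quadratic form gives

$$
\begin{aligned}
MW(c_k)&\le MW(c_{k-1})-\gamma_k\big[2\delta-\gamma_k(L_1^2+L_2)\big]M\|c_{k-1}\|^2+L_2\gamma_k^2\\
&\le(1-\delta\gamma_k)MW(c_{k-1})+L_2\gamma\gamma_k.
\end{aligned}
$$

By induction, $MW(c_k)\le\|c_0\|^2e^{-\delta t_k}+L_2\gamma/\delta$. Together with (A.5), this implies

$$M\|z_k\|^2\le\frac2\lambda\Big(2\|c_0\|^2e^{-\delta t_k}+\frac{L_2\gamma}{\delta}\Big).\tag{A.6}$$

By (A.5), the number $r=1+(1+L_1)\|c_0\|/\sqrt\lambda$ bounds $\|c(t)\|$ and $\|dc/dt\|$ for all $t\ge0$. Since $\gamma<1$, estimate (A.4) gives

$$M\|z_k\|^2\le2r^2e^{\beta_0t_k}\gamma,\qquad\beta_0=1+8(L_1^2+3L_2).\tag{A.7}$$

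Take $\alpha=\delta/(\delta+\beta_0)$. If $e^{-\delta t_k}\le\gamma^\alpha$, use (A.6) and $\gamma\le\gamma^\alpha$. Otherwise $e^{\beta_0t_k}<\gamma^{-\alpha\beta_0/\delta}=\gamma^{\alpha-1}$, and we use (A.7). In both cases (8) holds with

$$K_2=\max\Big\{2r^2,\ \frac2\lambda\Big(2\|c_0\|^2+\frac{L_2}{\delta}\Big)\Big\}.\qquad\blacksquare$$

## LITERATURE CITED

1. D. P. Derevitskii and A. L. Fradkov, "Two models for analyzing the dynamics of adaptation algorithms," Autom. Remote Control, 35, No. 1, 59–67 (1974).
2. N. O. Amelina, O. N. Granichin, and A. L. Fradkov, "The method of averaged models for discrete adaptive systems" [in Russian], Avtomat. i Telemekhan., No. 10 (2019).
3. W.-J. Beyn, E. Isaak, and R. Kruse, "Stochastic C-stability and B-consistency of explicit and implicit Euler-type schemes," arXiv:1411.6961 (2014).
4. L. E. Dubins and G. Schwarz, "A sharp inequality for sub-martingales and stopping-times," Astérisque, 157–158, 129–145 (1988).
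5. D. L. Burkholder, "Explorations in martingale theory and its applications," in: Lecture Notes in Math., Vol. 1464, Springer (1991), pp. 1–66.
6. B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities," Ann. Appl. Probab., 23, No. 4, 1494–1505 (2013).
7. R. W. R. Darling and J. R. Norris, "Differential equation approximations for Markov chains," Probab. Surveys, 5, 37–79 (2008).
8. V. S. Borkar, Stochastic Approximation: A Dynamical Systems Viewpoint, Cambridge Univ. Press (2008).
9. B. Armbruster, "A simple and general proof for the convergence of Markov processes to their mean-field limits," arXiv:1602.05224 (2016).
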